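# Cut Complexity of Quantile Minimization for Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint generation minimizes a quantile of a two-stage cost by collecting dual vertices of the recourse problem until a relaxation proves optimality. We ask how many vertices such a proof needs. If the first-stage feasible set has dimension $d$ and the quantile can ignore at most $k$ scenarios, the worst-case answer is exactly $(d+1)\binom{d+k}{d}$. The upper bound holds for arbitrary scenario weights and recourse problems of any size. The lower bound holds at every relative optimality gap below 100%. By comparison, conditional value-at-risk needs at most $d+k+1$ vertices. A fixed relative tolerance in the quantile level makes the number linear in $k$ for fixed $d$. We also give a constraint generation method whose master problems never exceed the optimal worst-case size. Finally, we show that single-server appointment scheduling can require exponentially many dual solutions, under every selection rule and at every gap below 20%.

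## 1. Introduction

Two-stage stochastic programs are often solved by decomposition. The recourse cost is replaced by a maximum of affine cuts, and cuts are added until the resulting lower bound meets the cost of a known decision. Although the recourse problem may have a huge number of dual vertices, a convex objective such as the expectation or conditional value-at-risk (CVaR) always has an optimality proof that uses only a few of them.

A quantile objective is not convex, because the decision also determines which scenarios are ignored. Tsang, Sit, and Wong (2025) recently studied this objective with scenario weights derived from contextual information. Their stochastic inexact constraint generation (SiCG) method keeps one pool of dual vertices, applies it to all scenarios, and enlarges it by one randomly selected vertex at a time. They proved finite termination using the finiteness of the vertex set.

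This raises a basic question: *how large must the pool be before it can prove optimality?* The answer limits every rule for selecting vertices, random or otherwise. It also tells us how much of a large pool is redundant.

### 1.1. Contributions

Let $d$ be the dimension of the first-stage feasible set and $k$ the largest number of scenarios that the quantile can ignore. Define
$$H(d,k)=(d+1)\binom{d+k}{d}.$$

- *Theory.* We prove that $H(d,k)$ vertices always suffice and are sometimes necessary (Theorems 1 and 2). The upper bound follows from a sharp Helly-type lemma in which whole groups of inequalities may be deleted. A tolerance in the cost does not reduce the worst case. For fixed $d$, a tolerance in the quantile level reduces it from order $k^d$ to order $k$ (Theorem 3).
- *Algorithm.* We give a method whose number of iterations is bounded in terms of $d$ and $k$ alone. A variant with pruning never has more than $H(d,k)$ vertices in a master problem, which is best possible (Theorem 4).
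- *Application.* We construct appointment scheduling instances with $n$ appointments and $O(n)$ scenarios on which SiCG needs $2^{\Omega(n)}$ exploration steps (Theorem 5). This holds with the unit costs, quantile levels, and gaps used by Tsang et al. (2025).

### 1.2. Organization of the Paper

Section 2 discusses related work, and Section 3 defines certifying pools. Section 4 determines their worst-case size. Section 5 presents the algorithm, Section 6 treats appointment scheduling, and Section 7 concludes. The proofs are in Appendix A.

## 2. Relevant Literature

Our question connects decomposition methods with combinatorial results on convex sets.

### 2.1. Decomposition Methods

Naumov and Bobylev (2012) and Zhenevskaya and Naumov (2018) proposed decomposition schemes for two-stage quantile problems, and Luedtke (2014) developed one for chance constraints. SiCG adds a convergence guarantee under inexact master solves, using the backtracking routine of Tsang, Shehadeh, and Curtis (2023). To our knowledge, the number of dual vertices that these problems require has not been studied.

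For general mixed-integer convex programs, Basu et al. (2017) bounded the size of optimality certificates by Helly numbers. These grow exponentially with the number of integer variables, which here is the number of scenarios. Hijazi et al. (2014) gave a binary problem on which outer approximation needs exponentially many cuts. Our upper bounds depend on the scenarios only through $k$, and our exponential lower bound concerns a standard scheduling model at a constant relative gap.

### 2.2. Helly-Type Bounds

The closest earlier result is Helly's theorem with tolerance (Montejano and Oliveros, 2011). Suppose that a finite family of convex sets in $\mathbb R^d$ has no common point even after any $k$ members are deleted. By their theorem and a bound of Tuza (1985), fewer than $\binom{d+k+1}{d}+\binom{d+k}{d}$ members already have this property. Kim and Lew (2023) studied topological extensions, and Calafiore (2026) used a related argument for scenario programs with discarded constraints.

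In our setting these results count scenarios. They do not bound the pool, since one scenario carries arbitrarily many cuts and discarding it removes all of them. For cuts, Helly's theorem and the set-pair inequality of Bollobás (1965) give $(d+1)\binom{d+k+1}{d+1}$, which has order $k^{d+1}$. We improve this by the factor $(d+k+1)/(d+1)$ and show that no further improvement is possible. The coefficient $\binom{d+k}{d}$ also appears in Clarkson's (1993) bound on local minima in hyperplane arrangements.

Our upper bound combines two known techniques. One is the relaxation of inequalities one at a time, used by Bell (1977) and Scarf (1977) for integer programs. The other is the combination of a sweep with the skew set-pair inequality, due to Alon and Kalai (1985). Relaxation can move many inequalities to the same point. To obtain the exact constant, we handle these coincidences with two opposite sweeps.

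## 3. Certifying Pools

Let $\mathcal X$ be a polytope of dimension $d\ge1$, and let $\tau\in(0,1)$. Scenarios $\xi^1,\dots,\xi^N$ have positive weights $w_i$ that sum to one. These may be any local regression weights for the observed context. The second-stage cost is
$$f(x,\xi)=\min\{q^\top y : Tx+Wy+C\xi\ge h,\ y\ge0\}.$$
We assume that it is finite and nonnegative on $\mathcal X$ in each scenario. Let $\Pi$ be the vertex set of $\{\pi\ge0:W^\top\pi\le q\}$. By duality,
$$f(x,\xi^i)=\max_{\pi\in\Pi}g_{i,\pi}(x),\qquad g_{i,\pi}(x)=\pi^\top(h-Tx-C\xi^i).$$
Our upper bounds use only this representation by finitely many affine functions.

Write $[N]=\{1,\dots,N\}$. The family of *discard sets* and their largest size are
$$\mathcal V_\tau=\Big\{V\subseteq[N]:\sum_{i\in V}w_i\le1-\tau\Big\},\qquad k=\max_{V\in\mathcal V_\tau}|V|.$$
With equal weights, $k=\lfloor(1-\tau)N\rfloor$. For a *pool* $P\subseteq\Pi$, define
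$$u(P,V)=\min_{x\in\mathcal X}\ \max_{i\notin V,\ \pi\in P}g_{i,\pi}(x),\qquad v_\tau(P)=\min_{V\in\mathcal V_\tau}u(P,V),$$
where an empty maximum is $-\infty$. Then $v_\tau^\star=v_\tau(\Pi)$ is the smallest attainable $\tau$-quantile of the cost. We assume that $v_\tau^\star>0$.

**Definition 1.** For $\varepsilon\in[0,1)$, a pool $P$ is an *$\varepsilon$-certificate* if $v_\tau(P)\ge(1-\varepsilon)v^\star_\tau$.

**Remark 1.** The valid lower bounds of SiCG come from a big-$M$ formulation of $v_\tau(P)$. Hence SiCG can stop at relative gap $\varepsilon$ only when its pool is an $\varepsilon$-certificate. Each exploration step adds one vertex, so a lower bound on certificate size also bounds the number of these steps from below. With the value of $M$ suggested by Tsang et al. (2025), the constraints of discarded scenarios can raise the master value, but only up to $\min_{x,i}f(x,\xi^i)$. This is below $(1-\varepsilon)v_\tau^\star$ in the instances of Theorems 2 and 5.

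## 4. Worst-Case Size of a Certificate

We first bound the size of exact certificates, then show that the bound is attained, and finally relax the quantile level.

### 4.1. Upper Bound

Consider a finite family of linear inequalities $a_c^\top x\le b_c$ in $\mathbb R^d$, each carrying a color. Let $\mathcal V$ be a finite nonempty collection of sets of colors. We call the family *blocking* if, for every $V\in\mathcal V$, the inequalities with colors outside $V$ have no common solution.

**Lemma 1.** *If $|V|\le k$ for every $V\in\mathcal V$, then every blocking family has a blocking subfamily with at most $H(d,k)$ members.*

The case $k=0$ is Helly's theorem for halfspaces. Because $\mathcal V$ is arbitrary, the lemma accommodates unequal weights. Coloring each cut by its scenario gives the following result.

**Theorem 1.** *Let $\emptyset\ne\mathcal V\subseteq\mathcal V_\tau$ and $t\in\mathbb R$. If a pool $P$ satisfies $u(P,V)\ge t$ for all $V\in\mathcal V$, then so does some $P'\subseteq P$ with $|P'|\le H(d,k)$. In particular, every instance has a $0$-certificate with at most $H(d,k)$ vertices.*

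### 4.2. Tightness

**Theorem 2.** *Let $d\ge1$, $k\ge0$, $N\ge(d+1)(k+1)$, and $\varepsilon\in[0,1)$. Let $\tau$ satisfy $\lfloor(1-\tau)N\rfloor=k$. There is an instance with $\dim\mathcal X=d$ and $N$ equally weighted scenarios in $\mathbb R^2$ for which every $\varepsilon$-certificate has at least $H(d,k)$ vertices.*

Thus $H(d,k)$ is the exact worst-case size, and Lemma 1 is sharp for all $d$ and $k$. The worst case already occurs with equal weights and two random parameters. The next proposition, a standard basic-solution count, provides the convex benchmark.

**Proposition 1.** *If the quantile is replaced by CVaR at level $\tau$, then some pool of at most $d+k+1$ vertices preserves the optimal value.*

For $d=5$ and $k=50$, CVaR needs at most 56 vertices. The quantile can need 20,872,566.

### 4.3. Tolerance in the Quantile Level

For $\delta\in[0,1)$, let $\tau_\delta=\tau+\delta(1-\tau)$, so that the tail probability shrinks by the factor $1-\delta$. A pool with $v_{\tau_\delta}(P)\ge v^\star_\tau$ proves that no decision has a $\tau_\delta$-quantile below $v_\tau^\star$. This weaker conclusion has much shorter proofs when $k$ is large.

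**Theorem 3.** *Let $k\ge1$ and $\delta\in(0,1)$, and put*
$$D=H\big(d,\lfloor16(d+1)/\delta\rfloor\big)\le(d+1)(90/\delta)^d.$$
*Every instance has a pool $P$ with $v_{\tau_\delta}(P)\ge v^\star_\tau$ and $|P|\le kD\lceil3\log_2D\rceil$.*

**Proposition 2.** *Let $d,\nu,r$ be positive integers, and put $k=\nu r-1$ and $\delta=1/(2\nu)$. There is an equally weighted instance in which $v_{\tau_\delta}(P)\ge v^\star_\tau$ implies $|P|\ge\frac r2H(d,\nu-1)$.*

For fixed $d$, the lower bound has order $k\delta^{1-d}$. For these parameters, Theorem 3 is therefore tight up to a factor $O(\delta^{-1}\log(2/\delta))$.

## 5. Constraint Generation with a Bounded Pool

Theorem 1 shows that a small certificate exists, but SiCG need not find one. We therefore choose new vertices from the discard set returned by the master problem. Fixing the binary variables and solving the remaining convex problem is the outer approximation step of Duran and Grossmann (1986).

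> **Algorithm 1.** Fix $\varepsilon\in[0,1)$. Start with $P=\emptyset$ and $\overline U=\infty$. For $j=1,2,\dots$:
>
> **Step 1: Master problem.** Find any $V_j\in\mathcal V_\tau$ with $u(P,V_j)<(1-\varepsilon)\overline U$. If none exists, return the incumbent.
>
> **Step 2: Subproblem.** Solve the linear program $u(\Pi,V_j)=\min_{x\in\mathcal X}\max_{i\notin V_j}f(x,\xi^i)$. If its value is below $\overline U$, make this value the new $\overline U$ and make its solution the incumbent. Select at most $d+1$ cuts $g_{i,\pi}$ with $i\notin V_j$ whose maximum has the same minimum over $\mathcal X$. Add their vertices to $P$.
>
> **Step 3: Pruning (optional).** Delete vertices from $P$ one at a time, for as long as some deletion preserves $u(P,V_l)\ge\overline U$ for all $l\le j$.

The cuts in Step 2 exist by Helly's theorem. They can be found by solving the subproblem with ordinary Benders cuts and then deleting redundant ones. Steps 2 and 3 require only linear programs. As in SiCG, master problems may be solved inexactly, and only the last one must supply a lower bound.

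**Theorem 4.** *With or without pruning, Algorithm 1 terminates. It returns a decision whose $\tau$-quantile is at most $v^\star_\tau/(1-\varepsilon)$. Moreover:*

1. *Without pruning, Step 2 is executed at most $\binom{d+k+1}{d+1}$ times.*
2. *With pruning, every master problem has at most $H(d,k)$ vertices.*

The bound in part 2 is best possible by Theorem 2. That theorem also shows that a method adding at most $d+1$ vertices per iteration can need $\binom{d+k}{d}$ iterations. The bound in part 1 exceeds this by the factor $(d+k+1)/(d+1)$.

## 6. Appointment Scheduling

The recourse problem in Theorem 2 has about $H(d,k)$ rows. We now show that a compact recourse problem can also require an exponentially large pool.

### 6.1. Problem Setting

A single server handles $n$ appointments in a fixed order. The slot lengths $x_i\ge0$ sum to the session length, and the service durations $s_i$ are random. Waiting times satisfy $\omega_1=0$ and $\omega_{i+1}=(\omega_i+s_i-x_i)^+$, where $\omega_{n+1}$ is the overtime. With the unit costs of Tsang et al. (2025),
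$$f(x,s)=\frac12\sum_{i=1}^n(x_i-s_i-\omega_i)^++\sum_{i=1}^n\omega_i+10\,\omega_{n+1}.$$
The dual, given in their Appendix B, is
$$f(x,s)=\max\Big\{\sum_{i=1}^n(s_i-x_i)y_i:\ -\tfrac12\le y_n\le10,\ \ -\tfrac12\le y_{i-1}\le y_i+1\ \ (2\le i\le n)\Big\}.\tag{1}$$
In this section a pool may contain any feasible solutions of (1), whether or not they are vertices.

Fix $\tau\in(2/3,1)$ and $k\ge1$. Put $m=2k$ and $n=4m$, and let the session length be $5m$. The first $2m$ appointments form $m$ consecutive pairs, and the last $2m$ have zero duration. There are $N=\lceil k/(1-\tau)\rceil$ equally weighted scenarios:

- In scenario $s^r$, for $r\in[m]$, pair $r$ has durations $(1,4)$ and every other pair has durations $(3,2)$.
- The other $N-m$ scenarios are copies of $s^0$, in which every pair has durations $(2,1)$.

### 6.2. An Exponential Lower Bound

**Theorem 5.** *This instance has $v^\star_\tau\ge\frac54m-1$. For every $\delta\in[0,1)$ and $\gamma>0$, each pool with $|P|<e^{\gamma^2m}$ satisfies*
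$$v_{\tau_\delta}(P)\le(1+\delta+\gamma)m+2.$$
*In particular, for fixed $\varepsilon<1/5$, every $\varepsilon$-certificate has $2^{\Omega(n)}$ members.*

At a 2% gap we may take $\delta=0$ and $\gamma=0.22$. SiCG then needs at least $e^{0.012n}$ exploration steps for large $n$, however its dual solutions are selected. For CVaR on the same instance, Proposition 1 gives a pool of at most $9n/8$ vertices. Theorem 5 also shows that exponential dependence on $d$ is unavoidable in Theorem 3 when $\delta<1/4$.

## 7. Conclusion

We have determined the worst-case number of dual vertices needed to certify an optimal two-stage quantile. It equals $(d+1)\binom{d+k}{d}$. Contextual weights do not increase it, and a relative optimality gap does not decrease it. Relaxing the quantile level makes the number linear in $k$, while exponential dependence on the dimension persists even in appointment scheduling.

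These are worst-case results and do not describe typical sampled instances. Two quantitative gaps remain: the dependence on $\delta$ in Section 4.3, and the factor $(d+k+1)/(d+1)$ in the iteration bound of Theorem 4.

## Appendix A. Mathematical Proofs

Besides Helly's theorem and linear programming duality, we use two published results.

*Skew set-pair inequality* (Frankl, 1982; Kalai, 1984). Let $(B_1,V_1),\dots,(B_p,V_p)$ be pairs of sets with $|B_j|\le a$, $|V_j|\le b$, and $B_j\cap V_j=\emptyset$. If $B_i\cap V_j\ne\emptyset$ whenever $i<j$, then $p\le\binom{a+b}{a}$.

*Hoeffding's inequality* (Hoeffding, 1963). If $Z$ is the sum of $p\ge1$ numbers sampled uniformly without replacement from a finite list in $[0,1]$, then $\mathbb P(Z\le\mathbb EZ-t)\le e^{-2t^2/p}$ for $t>0$.

### A.1. Proof of Lemma 1

*Step 1: General position.* Choose a cube that contains a solution of every feasible subsystem. Add its defining inequalities to the family, with a new color that belongs to no $V\in\mathcal V$. By the choice of the cube, a blocking subfamily of the enlarged family remains blocking when the added inequalities are removed.

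Raise all right-hand sides by a small amount, and then perturb all coefficients by a much smaller amount. Every previously feasible subsystem becomes strictly feasible. The whole family remains blocking by compactness, since the perturbed cube is never discarded. Write the perturbed inequalities as $a_c^\top x\le b_c^0$, and let $e$ be the first unit vector. We choose the perturbation so that:

- the vectors $a_c$ are rational;
- any $d$ vectors among $e$ and the $a_c$ are linearly independent;
- the numbers $b_c^0$ are linearly independent over $\mathbb Q$.

For a subfamily $J$ and right-hand sides $b$, let
$$S_b(J)=\{x:a_c^\top x<b_c\text{ for all }c\in J\}.$$
Let $J(V)$ denote the members of $J$ with colors outside $V$. Choose an inclusion-minimal subfamily $F$ such that
$$S_b(F(V))=\emptyset\quad\text{for all }V\in\mathcal V\tag{2}$$
holds at $b=b^0$. The unperturbed version of $F$ is blocking, so it suffices to prove $|F|\le H(d,k)$.

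*Step 2: Relaxing the inequalities.* Start with $b=b^0$ and all members of $F$ unmarked. We increase $b$ in rounds while preserving (2).

In round $j$, select an unmarked member $c_j$. By minimality and $b\ge b^0$, some $V\in\mathcal V$ has $S_b(F(V)\setminus\{c_j\})\ne\emptyset$. For every such $V$, condition (2) implies that $c_j\in F(V)$ and that
$$\inf\{a_{c_j}^\top x:x\in S_b(F(V)\setminus\{c_j\})\}\ge b_{c_j}.$$
Replace $b_{c_j}$ by the smallest of these infima. This preserves (2).

Let $V_j$ attain the smallest infimum, and pick $y_j\in S_b(F(V_j)\setminus\{c_j\})$. The closure of this set is the polyhedron given by the corresponding weak inequalities. The infimum is attained there at some point $p_j$. By duality, $-a_{c_j}$ is a nonnegative combination of linearly independent normals of inequalities that are tight at $p_j$. General position forces exactly $d$ normals, all with positive coefficients.

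These $d$ members and $c_j$ form a set $I_j\subseteq F(V_j)$ whose normals positively span $\mathbb R^d$. Mark every member of $I_j$, and continue until all of $F$ is marked.

Let $b^\star$ be the final right-hand sides. Marked inequalities never move again, and $b$ never decreases. Hence
$$a_c^\top p_j=b^\star_c\quad(c\in I_j),\qquad a_c^\top p_j\le b_c^\star\quad(c\in F(V_j)),\tag{3}$$
$$a_c^\top y_j<b_c^\star\quad(c\in F(V_j)\setminus\{c_j\}),\qquad c_j\notin I_i\quad(i<j).\tag{4}$$

*Step 3: Repeated points.* Call round $j$ *repeated* if $p_j=p_i$ for some $i<j$, and *fresh* otherwise. We claim that a repeated round marks only one new member.

Let $L_j$ be the rational span of the numbers $b_c^0$ over all members $c$ marked by the end of round $j$. By induction, $L_j$ contains the coordinates of $p_j$ and the current right-hand sides of all marked members. Indeed, $p_j$ solves the nonsingular system with rational coefficients indexed by $I_j\setminus\{c_j\}$. Each right-hand side in this system either belongs to a previously marked member or still has its initial value. The new value of $b_{c_j}$ is $a_{c_j}^\top p_j$.

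Suppose that $p_j=p_i$ with $i<j$, and that some $c\in I_j\setminus\{c_j\}$ was unmarked before round $j$. Then $b_c^0=a_c^\top p_i\in L_{j-1}$, contradicting linear independence over $\mathbb Q$. This proves the claim. With $s$ fresh rounds and $r$ repeated rounds, we obtain
$$|F|\le(d+1)s+r.\tag{5}$$

*Step 4: Two sweeps.* Fix $\sigma\in\{-1,1\}$. The normals of $I_j$ positively span $\mathbb R^d$. By general position, $\sigma e$ is a strictly positive combination of exactly $d$ of them, indexed by a set $B_j\subset I_j$. By (3), every $x$ with $a_c^\top x\le b_c^\star$ for all $c\in B_j$ satisfies
$$\sigma e^\top x\le\sigma e^\top p_j,\quad\text{with equality only if }x=p_j.\tag{6}$$

Call round $j$ *$\sigma$-admissible* if it is fresh or if $\sigma e^\top y_j\ge\sigma e^\top p_j$. Order the $\sigma$-admissible rounds by increasing $\sigma e^\top p_j$, breaking ties by increasing index. We claim that if $i$ precedes $j$, then $V_j$ contains the color of a member of $B_i$.

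Otherwise $B_i\subseteq F(V_j)$. By (3), $p_j$ satisfies the inequalities in $B_i$. Since $\sigma e^\top p_j\ge\sigma e^\top p_i$, (6) gives $p_j=p_i$. The tie-breaking rule gives $i<j$, so round $j$ is repeated. By (4), $y_j$ satisfies every inequality in $B_i$ strictly. Therefore
$$\sigma e^\top y_j<\sigma e^\top p_i=\sigma e^\top p_j,$$
which contradicts admissibility and proves the claim.

The members of $B_j$ have at most $d$ colors, none of them in $V_j$. By the skew set-pair inequality, there are at most $\binom{d+k}{d}$ $\sigma$-admissible rounds. A fresh round is admissible for both signs, and a repeated round for at least one. Thus $2s+r\le2\binom{d+k}{d}$. Since $d\ge1$, (5) yields
$$|F|\le\frac{d+1}{2}(2s+r)\le H(d,k).\qquad\square$$

### A.2. Proof of Theorem 1

Identify the affine hull of $\mathcal X$ with $\mathbb R^d$. There are finitely many values $u(P',V)$. Choose $t'<t$ larger than all those that are below $t$.

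Give color $i$ to the inequalities $g_{i,\pi}(x)\le t'$ for $\pi\in P$, and color $0$ to the inequalities defining $\mathcal X$. This family is blocking for $\mathcal V$. Lemma 1 gives a blocking subfamily of size at most $H(d,k)$. Let $P'$ consist of the vertices occurring in it. For every $V\in\mathcal V$ we have $u(P',V)>t'$, and hence $u(P',V)\ge t$.

For the last assertion, take $P=\Pi$, $\mathcal V=\mathcal V_\tau$, and $t=v_\tau^\star$. $\square$

### A.3. Proof of Theorem 2

*Step 1: Affine functions.* Index coordinates by $j=0,\dots,d$, and set
$$A=\Big\{a\in\mathbb Z_{\ge0}^{d+1}:\sum_ja_j=k\Big\},\qquad\mathcal X=\Big\{x\in\mathbb R^{d+1}:\sum_jx_j=k,\ x_j\ge-1\text{ for all }j\Big\}.$$
There are $H(d,k)$ pairs $(j,a)$ with $a\in A$. Let $\varphi_j(x)=x_j^2-\|x\|^2/(d+1)$ and $\varphi=(\varphi_0,\dots,\varphi_d)$. For small $\eta>0$, define the affine functions
$$\ell_{j,a}(x)=x_j-a_j-\eta\big[\varphi_j(x)-\varphi_j(x-a)\big].$$
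Since $\sum_j\varphi_j=0$ and $\mathcal X$ is bounded, for small $\eta$ we have
$$\sum_j\ell_{j,a}(x)=0,\qquad\ell_{j,a}(x)\ge x_j-a_j-\frac1{d+1}\qquad(x\in\mathcal X).\tag{7}$$

Let $e_j$ be the $j$th unit vector and $\mathbf 1$ the all-ones vector. For small $\eta$, the point
$$x^{j,a}=a+\eta\varphi(a)+\eta^{3/2}\big((d+1)e_j-\mathbf 1\big)$$
belongs to $\mathcal X$. Substitution gives
$$\ell_{j',a'}(x^{j,a})=a_{j'}-a'_{j'}+\eta\varphi_{j'}(a-a')+\eta^{3/2}\big((d+1)1_{\{j=j'\}}-1\big)+O(\eta^2).$$
We claim that, for small $\eta$,
$$\ell_{j',a'}(x^{j,a})<0\quad\text{whenever }a'_{j'}\ge a_{j'}\text{ and }(j',a')\ne(j,a).\tag{8}$$
If $a'_{j'}>a_{j'}$, the value is at most $-1+O(\eta)$. If $a'_{j'}=a_{j'}$ and $a'\ne a$, its leading term is $-\eta\|a-a'\|^2/(d+1)$. If $a'=a$ and $j'\ne j$, its leading term is $-\eta^{3/2}$. Fix $\eta$ so that all these properties hold.

*Step 2: The instance.* Put $\xi^i=(i,i^2)$. Choose distinct indices $i(j,l)\in[N]$ for $0\le j\le d$ and $0\le l\le k$. Call $o(j,a)=i(j,a_j)$ the *owner* of $(j,a)$. The second stage minimizes a scalar $y\ge0$ subject to $y\ge(1-\varepsilon)/2$ and one row for each pair $(j,a)$:
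$$y\ge1+K\ell_{j,a}(x)-L\big(\xi_2-2\,o(j,a)\,\xi_1+o(j,a)^2\big).$$
At $\xi^i$, the last parenthesis equals $(i-o(j,a))^2$.

Choose $K>0$ so that $1+K\ell_{j',a'}(x^{j,a})\le0$ in all cases covered by (8). Then choose $L>0$ with $L\ge1+K\ell_{j,a}(x)$ for all $(j,a)$ and $x\in\mathcal X$. Thus each of these rows has a nonpositive right-hand side in every scenario other than its owner.

The dual feasible set is $\{\pi\ge0:\mathbf 1^\top\pi\le1\}$. Each of its nonzero vertices selects a single row.

*Step 3: The optimal value is at least one.* Fix $x\in\mathcal X$ and $V$ with $|V|\le k$. Let $l_j$ be the smallest $l$ such that $i(j,l)\notin V$. Then $\sum_jl_j\le k$.

If $\sum_jl_j=k$, take $a=(l_0,\dots,l_d)$. By (7), $\ell_{j,a}(x)\ge0$ for some $j$. If $\sum_jl_j\le k-1$, some $j$ has $x_j-l_j\ge1/(d+1)$. Choose $a\in A$ with $a_j=l_j$, and (7) again gives $\ell_{j,a}(x)\ge0$. In both cases the owner $i(j,l_j)$ is retained and has cost at least one. Hence $v_\tau^\star\ge1$.

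*Step 4: Every pair is needed.* Suppose that $P$ omits the vertex for row $(j,a)$. Discard
$$V_a=\{i(j',l):0\le j'\le d,\ 0\le l<a_{j'}\},$$
which has exactly $k$ elements, and take $x=x^{j,a}$. If the owner of another row $(j',a')$ is retained, then $a'_{j'}\ge a_{j'}$, so (8) applies. Thus every other such row is nonpositive in all retained scenarios. Consequently,
$$v_\tau(P)\le(1-\varepsilon)/2<(1-\varepsilon)v_\tau^\star.\qquad\square$$

### A.4. Proof of Proposition 1

Let $\Lambda(P)$ be the set of nonnegative arrays $(\lambda_{i,\pi})_{i\in[N],\pi\in P}$ with total sum one and $\sum_\pi\lambda_{i,\pi}\le w_i/(1-\tau)$ for all $i$. By the dual representation of CVaR, the value obtained with pool $P$ is
$$\min_{x\in\mathcal X}\ \max_{\lambda\in\Lambda(P)}G_\lambda(x),\qquad G_\lambda=\sum_{i,\pi}\lambda_{i,\pi}g_{i,\pi}.$$
The minimax theorem gives $\lambda^\star\in\Lambda(\Pi)$ such that $\min_{\mathcal X}G_{\lambda^\star}$ is the optimal CVaR.

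Requiring $G_\lambda-G_{\lambda^\star}$ to be constant on $\mathcal X$ imposes $d$ linear equations on $\lambda$. Maximize this constant over the resulting subpolytope of $\Lambda(\Pi)$, and take an optimal vertex $\lambda$. Then $G_\lambda\ge G_{\lambda^\star}$ on $\mathcal X$.

The scenarios whose upper bounds are tight have total weight at most $1-\tau$, so there are at most $k$ of them. Hence $\lambda$ has at most $d+1+k$ positive entries. The dual vertices occurring in its support form the required pool. $\square$

### A.5. Proof of Theorem 3

The bound on $D$ follows from $\binom{d+\kappa}{d}\le(e(1+\kappa/d))^d$, where $\kappa=\lfloor16(d+1)/\delta\rfloor$.

Choose $t'<v_\tau^\star$ larger than every value $u(P,V)$ that is below $v_\tau^\star$. Put $\mathcal X_i=\{x\in\mathcal X:f(x,\xi^i)\le t'\}$. For each $x\in\mathcal X$, the indices with $x\notin\mathcal X_i$ have total weight greater than $1-\tau$.

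Say that $\Gamma\subseteq[N]\times\Pi$ *refutes* $V$ if no $x\in\mathcal X$ satisfies $g_{i,\pi}(x)\le t'$ for all $(i,\pi)\in\Gamma$ with $i\notin V$. It suffices to find at most $kD\lceil3\log_2D\rceil$ pairs that together refute every $V\in\mathcal V_{\tau_\delta}$.

*Step 1: One sample.* Form $R\subseteq[N]$ by including each $i$ independently with probability
$$\rho_i=\min\Big\{1,\ \frac{4(d+1)w_i}{\delta(1-\tau)}\Big\}.$$
By Lemma 1, applied as in A.2, there is $\Gamma(R)\subseteq R\times\Pi$ of size at most $D$ with the following property. It refutes every subset of $R$ that has at most $\kappa$ elements and is refuted by $R\times\Pi$.

Fix $V\in\mathcal V_{\tau_\delta}$. We show that $\Gamma(R)$ refutes $V$ with probability at least $1/2$. Since $\mathbb E|R\cap V|\le4(d+1)/\delta$, Markov's inequality gives $\mathbb P(|R\cap V|>\kappa)\le1/4$.

Next we use the sampling argument of Gärtner and Welzl (2001). For $S\subseteq[N]$, let $z(S)$ be the lexicographically smallest point of $\mathcal X\cap\bigcap_{i\in S}\mathcal X_i$, or $\infty$ if this set is empty. Take $S=R\setminus V$. Call $i\notin V$ *pivotal* if $z(S\cup\{i\})\ne z(S\setminus\{i\})$.

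Apply Helly's theorem to the parts of the sets $\mathcal X_i$, $i\in S$, that lie lexicographically before $z(S)$. It shows that at most $d+1$ members of $S$ already determine $z(S)$. Hence at most $d+1$ members of $S$ are pivotal. Whether $i$ is pivotal is independent of whether $i\in S$, so
$$\mathbb E\sum_{i\text{ pivotal}}\rho_i\le d+1.$$

If $z(S)\ne\infty$, every $i\notin V$ with $z(S)\notin\mathcal X_i$ is pivotal. Such an index is not in $R$, so $\rho_i<1$. These indices have total weight greater than $\delta(1-\tau)$, and their values $\rho_i$ therefore sum to more than $4(d+1)$. It follows that $\mathbb P(z(S)\ne\infty)\le1/4$.

Thus, with probability at least $1/2$, we have $|R\cap V|\le\kappa$ and $R\times\Pi$ refutes $R\cap V$. In that case $\Gamma(R)$ refutes $V$.

*Step 2: All discard sets.* Put $\lambda=\lceil3\log_2D\rceil$. Draw $k\lambda$ independent samples, and let $\Gamma$ be the union of their sets $\Gamma(R)$. Store each $\Gamma(R)$ in $D$ numbered slots, leaving unused slots empty. We apply a sample-compression union bound (see Floyd and Warmuth, 1995).

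If $\Gamma$ fails to refute some $V\in\mathcal V_{\tau_\delta}$, it also fails to refute the set $V'$ of indices in $V$ that occur in $\Gamma$. This set belongs to $\mathcal V_{\tau_\delta}$ and is the set of indices stored in some collection of at most $k$ slots. There are at most $(e\lambda D)^k$ such collections.

Fix one collection and condition on the samples containing its slots. This determines $V'$. If $V'\in\mathcal V_{\tau_\delta}$, each remaining sample refutes it independently with probability at least $1/2$, and there are at least $k(\lambda-1)$ of them. The total failure probability is therefore at most
$$(e\lambda D)^k\,2^{-k(\lambda-1)}\le(2e\lambda/D^2)^k<1,$$
where the last inequality uses $D\ge66$. $\square$

### A.6. Proof of Proposition 2

Use the construction in A.3 with $\nu-1$ in place of $k$ and with $\varepsilon=0$. Replace each index $i(j,l)$ by $r$ distinct indices, each owning a separate copy of the corresponding rows. Thus $N=(d+1)\nu r$. Choose $\tau$ with $(1-\tau)N=\nu r-\frac12$, so that $k=\nu r-1$.

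A discard set removes all $r$ copies for at most $\nu-1$ pairs $(j,l)$. Step 3 of A.3 therefore gives $v_\tau^\star\ge1$.

Suppose that $P$ contains fewer than $r/2$ copies of row $(j,a)$. Discard their owners and all copies of the indices in $V_a$. The number of discarded scenarios is at most
$$(\nu-1)r+\frac{r-1}{2}<\Big(1-\frac1{2\nu}\Big)\Big(\nu r-\frac12\Big)=(1-\tau_\delta)N.$$
Step 4 of A.3 then gives $v_{\tau_\delta}(P)\le1/2$. Hence each of the $H(d,\nu-1)$ rows needs at least $r/2$ copies in $P$. $\square$

### A.7. Proof of Theorem 4

The incumbent has cost at most $\overline U$ outside a discard set, so its $\tau$-quantile is at most $\overline U$. In particular, $\overline U\ge v_\tau^\star>0$. At termination, $v_\tau^\star\ge v_\tau(P)\ge(1-\varepsilon)\overline U$, which gives the stated accuracy.

Without pruning, let $B_j$ be the set of scenario indices of the cuts selected in iteration $j$. Then $|B_j|\le d+1$ and $B_j\cap V_j=\emptyset$. If $l>j$ and $B_j\cap V_l=\emptyset$, then in Step 1 of iteration $l$,
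$$u(P,V_l)\ge u(\Pi,V_j)\ge\overline U.$$
This contradicts the choice of $V_l$. The skew set-pair inequality now gives part 1.

With pruning, the pool at the end of iteration $j$ satisfies $u(P,V_l)\ge\overline U$ for all $l\le j$. This follows by induction, because $\overline U$ never increases and Step 2 establishes the inequality for $l=j$. No discard set can therefore be selected twice, and the algorithm terminates. Since $u(P,V)$ is monotone in $P$, the pruned pool is inclusion-minimal with this property. Theorem 1, with $\mathcal V=\{V_1,\dots,V_j\}$ and $t=\overline U$, gives part 2. $\square$

### A.8. Proof of Theorem 5

*Step 1: The optimal value.* We have $\lfloor(1-\tau)N\rfloor=k$ and $N-m>k$. Every discard set therefore retains a copy of $s^0$. It also retains the scenarios $s^r$ for $r$ in some set $S\subseteq[m]$ with $|S|\ge m/2$.

Fix a schedule $x$. For each scenario put $b_i=\sum_{l<i}(x_l-s_l)$. The waiting-time recursion gives $\omega_i=\max_{l\le i}b_l-b_i$. For $j\in[m]$, define
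$$\alpha_j=\sum_{l<2j-1}x_l-5(j-1),\qquad\beta_j=\alpha_j+x_{2j-1}-2.$$

In scenario $s^0$, total idle time is at least $5m-3m=2m$. Also $\omega_{2j}\ge2-x_{2j-1}=\alpha_j-\beta_j$. Hence
$$f(x,s^0)\ge m+\sum_{j\in S}(\alpha_j-\beta_j).\tag{9}$$

In scenario $s^r$, we have $b_{2j-1}=\alpha_j$ for all $j$, $b_{2r}=\beta_r+1$, and $b_{2j}=\beta_j-1$ for $j\ne r$. Moreover, $b_i\le0$ for $i>2m$. Let $\bar b\ge0$ be the largest value of $b_i$ over $i\le2m$ and $r\in S$. Then
$$\alpha_j\le\bar b,\quad\beta_j\le\bar b+1\quad(j\in[m]),\qquad\beta_j\le\bar b-1\quad(j\in S).\tag{10}$$

Choose $r\in S$ attaining $\bar b$. In this scenario, each of the last $2m$ appointments waits at least $\bar b$. Each earlier appointment $i$ waits at least $-b_i$, since $b_1=0$. Thus
$$f(x,s^r)\ge2m\bar b+m-2-\sum_{j=1}^m(\alpha_j+\beta_j).\tag{11}$$
Adding (9) and (11) and applying (10), we obtain
$$
\begin{aligned}
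f(x,s^0)+f(x,s^r)&\ge2m-2+2m\bar b-2\sum_{j\in S}\beta_j-\sum_{j\notin S}(\alpha_j+\beta_j)\\
&\ge m-2+3|S|\ \ge\ \tfrac52m-2.
\end{aligned}
$$
Both scenarios are retained, so $v_\tau^\star\ge\frac54m-1$.

*Step 2: A schedule that a small pool underestimates.* Let $k'=\lfloor(1-\delta)k\rfloor$, and choose $V\subseteq[m]$ uniformly among the sets of size $k'$. Then $V\in\mathcal V_{\tau_\delta}$. Give pair $j$ the slots $(3,2)$ if $j\in V$ and $(1,4)$ otherwise. Give the last $2m$ appointments slots of length zero. This is a feasible schedule $x$.

A retained scenario $s^r$ with $r\in[m]$ has no idle time or overtime. Its only waiting is two time units in each pair outside $V\cup\{r\}$. Hence all its cuts are at most
$$f(x,s^r)=2(m-k'-1)\le(1+\delta)m.$$

For $s^0$, put $\zeta_j=-1$ if $j\in V$ and $\zeta_j=1$ otherwise. On pair $j$, the vector $s^0-x$ equals $(\zeta_j,-2-\zeta_j)$. Fix $y\in P$ and set $\Delta_j=y_{2j-1}-y_{2j}$. By (1), $y_{2j}+\frac12\ge0$ and $-(y_{2j}+\frac12)\le\Delta_j\le1$. Therefore
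$$(s^0-x)^\top y=m+\sum_{j=1}^m\Big[\zeta_j\Delta_j-2\big(y_{2j}+\tfrac12\big)\Big]\le m+\sum_{j=1}^m\zeta_j\Delta_j^+.$$

The last sum equals $\sum_j\Delta_j^+-2\sum_{j\in V}\Delta_j^+$. Its mean is at most $m-2k'\le\delta m+2$. If $k'=0$, the sum is deterministic. Otherwise, Hoeffding's inequality and $k'\le m/2$ show that it exceeds its mean by more than $\gamma m$ with probability at most $e^{-\gamma^2m}$.

If $|P|<e^{\gamma^2m}$, some choice of $V$ avoids this event for every $y\in P$. For that choice, $u(P,V)\le(1+\delta+\gamma)m+2$.

Finally, for $\varepsilon<1/5$, take $\delta=0$ and $0<\gamma<\frac54(1-\varepsilon)-1$. For large $m$ we have $(1+\gamma)m+2<(1-\varepsilon)v_\tau^\star$. Every $\varepsilon$-certificate then has at least $e^{\gamma^2n/4}$ members. $\square$
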